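\documentclass[10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}

\title{\LARGE \bf Behavioral-feedback SIR epidemic model:\\ optimal control beyond filling the box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the cheapest way of keeping the infection curve of a behavioral-feedback SIR model below a capacity threshold. The filling-the-box strategy is known to be optimal when the reproduction number increases with the susceptible fraction $x$ and does not increase with the infected fraction $y$. We remove each of these two hypotheses in turn. Under the first one alone, we prove that an optimal control exists and give a necessary and sufficient condition for filling the box to be optimal from every initial state. Under an additional single-crossing condition, met by all separable transmission rates that are monotone or U-shaped in $y$, we determine an optimal control up to a minimization over two scalars. It can be cheaper than filling the box by an arbitrarily large factor. Under the second hypothesis alone, filling the box remains optimal if the disease-free reproduction number exceeds one exactly above some value of $x$. For the rates $b(x)/(1+ay)$, with $a\ge0$ and any positive $\mc C^1$ function $b$, it is optimal to fill the box up to some time and then impose at most one full lockdown.
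\end{abstract}

\begin{keywords}
Epidemic models, behavioral feedback, optimal control, state constraints.
\end{keywords}

\section{Introduction}\label{sec:intro}
When an outbreak threatens to saturate hospitals, a planner must decide when to restrict contacts and by how much. The SIR model \cite{KM} is the standard setting for this question. Its behavioral-feedback versions \cite{CS,ACF} let the transmission rate $\beta(x,y)$, and with it the reproduction number $R(x,y)$, depend on the fractions $x$ and $y$ of susceptible and infected individuals. Awareness makes $\beta$ decrease with $y$, but other mechanisms act in the opposite direction. Tracing and isolation lose effectiveness as cases accumulate, and incidence rates that are superlinear in $y$ have long been studied \cite{LLI}. Similarly, fatigue can make $R$ grow while susceptibles are being depleted.

For constant $\beta$, Miclo, Spiro and Weibull \cite{MSW} minimized the total intervention under a constraint $y\le\bar y$. The optimum is to \emph{fill the box}: wait until $y=\bar y$, and hold $y$ there for as long as necessary. Bounded controls and state-dependent costs are treated in \cite{AFG,FGLX}. Alutto, Cianfanelli, Como, Fagnani and Parise \cite{A1} considered $\beta=b(x)/(1+ay)$, with $a\ge0$ and $b$ non-decreasing. They found an invariant of motion, computed the cost of filling the box, and asked about its optimality and about more general dependence on $y$. In \cite[Theorem 2.3]{A2}, the same authors proved that filling the box is the unique optimal control if $\beta$ is $\mc C^2$ and
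\begin{equation}\label{known}R_x>0,\qquad \beta_y\le0 .\end{equation}
They also showed numerically that optimality can be lost when these assumptions are relaxed. For the dual problem of minimizing the peak with a given budget, Molina and Rapaport \cite{MR} proved optimality of the same type of strategy for a class of planar systems. Their pointwise flux condition reads here as $y\beta_y<\beta(R-1)$ where $R>1$. Both \cite{A2} and \cite{MR} give sufficient conditions, and their theorems do not identify the optimum when filling the box fails.

We go beyond \eqref{known} in three ways, always for $\mc C^1$ rates and measurable controls.
\begin{itemize}
\item Assuming only $R_x>0$, we prove that an optimal control exists (Theorem~\ref{th:red}) and characterize the rates for which filling the box is optimal from every initial state (Theorem~\ref{th:iff}).
\item Assuming also a single-crossing condition, which is weaker than $\beta_y\le0$, we find an optimal control up to the choice of two scalars (Theorem~\ref{th:box}). This is our main result. The optimal trajectory descends through a rectangle inscribed between two uncontrolled orbits. Filling the box is the case in which the rectangle is a segment of the threshold line.
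\item Without $R_x>0$, we show that filling the box is optimal if $\beta_y\le0$ and $R(\cdot,0)-1$ satisfies a sign condition. We also solve the problem of \cite{A1} for every positive $b$, up to the choice of one scalar (Theorem~\ref{th:waves}).
\end{itemize}

The method is to view a control as a way of crossing the uncontrolled orbits, each at a price that depends on where it is crossed. A comparison of such prices appears in \cite[Theorem 2 and Remark 6]{FGLX} for constant $\beta$ and state-dependent costs, and Theorem~\ref{th:iff}(i) is its counterpart for state-dependent rates. Writing the cost as a line integral goes back to Miele \cite{Miele} and is used in \cite{MR}. Our exchange argument borrows from monotone comparative statics \cite{Topkis,QS}. A plateau followed by a full lockdown, which occurs in two of our results, was found in \cite{Morris} for the different problem of minimizing the peak with an intervention of fixed duration.

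Section~\ref{sec:model} presents the model and its invariant of motion, and Section~\ref{sec:geom} describes the state space below the threshold. Section~\ref{sec:opt} treats the control problem when $R_x>0$, and Section~\ref{sec:waves} drops this hypothesis. Section~\ref{sec:concl} indicates what remains open.

\section{Behavioral-feedback SIR epidemic model}\label{sec:model}
This section rewrites the controlled dynamics in coordinates adapted to the uncontrolled orbits. No monotonicity is assumed.

\subsection{Model definition}
Let $\mc S=\{(x,y)\in\R_{\ge0}^2:x+y\le1\}$ and $\mc S_+=\mc S\cap\R_{>0}^2$. Throughout, $\gamma>0$ is the recovery rate and $\beta:\mc S\to(0,+\infty)$ is of class $\mc C^1$. Where they make sense, define
$$R=\frac{x\beta(x,y)}{\gamma},\qquad \rho=1-\frac1R,\qquad F=\frac{\rho}{y}.$$
A \emph{control} is a measurable function $u:\R_{\ge0}\to[0,1]$, and the model is
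\begin{equation}\label{sys}
\dot x=-(1-u)\gamma Ry,\qquad \dot y=\big((1-u)R-1\big)\gamma y,
\end{equation}
with initial state $(x_0,y_0)\in\mc S_+$. A \emph{full lockdown} is a time interval on which $u=1$.

\begin{lemma}\label{lem:basic}
For every control, \eqref{sys} has a unique solution. It stays in $\mc S_+$, satisfies $\gamma\int_0^\infty y\,\de t\le1$, and converges to a point $(x_\infty,0)$ with $x_\infty>0$. For almost every $t$,
\begin{equation}\label{form}
\gamma u=-\frac{\de}{\de t}\log y-F(x,y)\,\dot x .
\end{equation}
\end{lemma}
\begin{proof}
Carath\'eodory's theorem gives local existence and uniqueness. The derivatives of $\log x$ and $\log y$ are bounded and $\dot x+\dot y=-\gamma y$. Hence the solution is global, stays in $\mc S_+$, and satisfies the integral bound. Being Lipschitz and integrable, $y$ tends to $0$. The derivative $-(1-u)\beta y$ of $\log x$ is integrable, so $x$ has a positive limit. Finally, \eqref{sys} gives $\dot y+\rho\dot x=-\gamma yu$, which is \eqref{form}.
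\end{proof}

\subsection{Invariant of motion}
Fix a $\mc C^1$ extension of $1/\beta$ to $[0,1]\times\R$ with bounded $y$-derivative. This extends $\rho$ to $(0,1]\times\R$. For $\eta\in\R$, the \emph{orbit} $\eta$ is the graph of the solution $Y(\cdot,\eta):(0,1]\to\R$ of
$$Y_x=-\rho(x,Y),\qquad Y(1,\eta)=\eta .$$
The function $Y$ is $\mc C^1$, and
\begin{equation}\label{Yeta}
Y_\eta(x,\eta)=\exp\int_x^1\rho_y(s,Y(s,\eta))\,\de s .
\end{equation}
Thus $Y(x,\cdot)$ is an increasing bijection of $\R$. Its inverse $\psi(x,\cdot)$ satisfies
\begin{equation}\label{psi}
\psi_y=1/Y_\eta>0,\qquad \psi_x=\rho\,\psi_y .
\end{equation}
For $\beta=b(x)/(1+ay)$, with the obvious extension, $\psi$ is the invariant of motion of \cite[Proposition 2]{A1}. We write $\psi_0=\psi(x_0,y_0)$ and $\psi(t)=\psi(x(t),y(t))$. Observe that
\begin{equation}\label{simplex}
x+Y(x,\eta)\le1\qquad\text{if } x\le x_0,\ \eta\le\psi_0 .
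\end{equation}
Indeed, the left-hand side is at most $1$ at $x_0$, and its $x$-derivative $1-\rho$ is positive wherever it equals $1$.

Where $Y>0$, define the \emph{price}
$$c(x,\eta)=\frac{Y_\eta(x,\eta)}{\gamma\,Y(x,\eta)} .$$
Given a control and $\eta\in(\psi(x_\infty,0),\psi_0)$, let $X(\eta)$ be the value of $x$ at the first time at which $\psi(t)=\eta$. We call $X$ the \emph{crossing function} of the control.

\begin{proposition}\label{prop:price}
(i) Along every solution of \eqref{sys}, $x$ and $\psi$ are non-increasing. The crossing function is non-decreasing and, for $0\le T\le+\infty$,
\begin{equation}\label{cost}
\int_0^Tu\,\de t=\int_{\psi(T)}^{\psi_0}c(X(\eta),\eta)\,\de\eta .
\end{equation}
(ii) Every continuous path $[0,1]\to\R_{>0}^2$ that starts at $(x_0,y_0)$, and along which $x$ and $\psi$ are non-increasing, is traced in finite time by a solution of \eqref{sys}.
\end{proposition}
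\begin{proof}
(i) By \eqref{form} and \eqref{psi}, $\dot\psi=-\gamma y\psi_yu$, that is,
\begin{equation}\label{udpsi}u=-c(x,\psi)\,\dot\psi .\end{equation}
The monotonicity statements follow. If $\dot\psi(t)<0$, then $t$ is the first time at which the value $\psi(t)$ is taken, so $x(t)=X(\psi(t))$. Hence \eqref{cost} follows from \eqref{udpsi} by the monotone, absolutely continuous change of variable $\eta=\psi(t)$.

(ii) By \eqref{simplex}, the path lies in $\mc S_+$. Parametrize it by $s=x_0+\psi_0-x-\psi$. Then $x$ and $\psi$ are non-increasing Lipschitz functions of $s$, with $x'+\psi'=-1$ almost everywhere. Define time by
$$\frac{\de t}{\de s}=-\frac{x'}{\gamma Ry}-c(x,\psi)\,\psi' .$$
The right-hand side lies between two positive constants, so $s\mapsto t$ is bi-Lipschitz. Define $u$ by \eqref{udpsi}. Then $u\ge0$ and $1-u=-\dot x/(\gamma Ry)\ge0$, which is the first equation in \eqref{sys}. By \eqref{psi}, equation \eqref{udpsi} means $\dot y=-\rho\dot x-\gamma yu$, and this gives the second one.
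\end{proof}

\section{Geometry of the state space below the threshold}\label{sec:geom}
Fix $\bar y\in(0,1)$ and let $\mc D=\{(x,y)\in\mc S_+:y\le\bar y\}$. A control is \emph{feasible} if its solution stays in $\mc D$, and its cost is $J(u)=\int_0^\infty u\,\de t$. We show that the partition of $\mc D$ used in \cite{A1,A2} needs only the first condition in \eqref{known}.

\begin{assumption}\label{as:x}
$R_x>0$ on $\mc S$, and $R(1-\bar y,\bar y)>1$.
\end{assumption}

The second inequality only excludes a trivial case (see Remark~\ref{rem:trivial}). Let $\bar x\in(0,1-\bar y)$ be the solution of $R(\bar x,\bar y)=1$, and let $\bar\psi=\psi(\bar x,\bar y)$. By \eqref{psi}, $\psi(\cdot,\bar y)$ is strictly decreasing on $(0,\bar x]$ and strictly increasing on $[\bar x,1-\bar y]$. Define
\begin{align*}
\mc D^+&=\{(x,y)\in\mc D:x>\bar x,\ \psi(x,y)>\bar\psi\},\\
\Gamma&=\{(x,y)\in\mc D:x\ge\bar x,\ \psi(x,y)=\bar\psi\},
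\end{align*}
and $\mc D^-=\mc D\setminus\mc D^+$, so that $\Gamma\subseteq\mc D^-$.

\begin{lemma}\label{lem:regions}
Let Assumption~\ref{as:x} hold. Then:
\begin{enumerate}
\item[(i)] $R>1$ on $\mc D^+\cup\Gamma$, except at $(\bar x,\bar y)$;
\item[(ii)] from $\mc D^-$, the control $u\equiv0$ is feasible;
\item[(iii)] from $\mc D^+$, every feasible control of finite cost reaches $\Gamma$ at a finite time $\tau$, and for $t<\tau$ the state is in $\mc D^+$ and $y(t)\ge y_0e^{-\gamma J(u)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $(x,y)\in\mc D$ with $x>\bar x$ and $R(x,y)\le1$. Then $\rho(\cdot,y)<0$ on $[\bar x,x)$, so $\psi(x,y)<\psi(\bar x,y)\le\bar\psi$. Moreover, the only point of $\Gamma$ with $x=\bar x$ is $(\bar x,\bar y)$.

(ii) Suppose that an uncontrolled solution starting in $\mc D$ visits $(x,y)$ with $y>\bar y$. Earlier it visited a point $(x_1,\bar y)$ with $x<x_1\le x_0$, and $\psi(x_1,\bar y)=\psi(x,y)>\psi(x,\bar y)$. This forces $x_1>\bar x$. Therefore $x_0>\bar x$ and $\psi_0=\psi(x_1,\bar y)>\bar\psi$, so the initial state is in $\mc D^+$.

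(iii) While the state is in $\mc D^+$, (i) and \eqref{form} give $\frac{\de}{\de t}\log y\ge-\gamma u$, which proves the bound. Since $y\to0$, the state leaves $\mc D^+$ at a finite first time $\tau$. At that time $x\ge\bar x$ and $\psi\ge\bar\psi$, with at least one equality. If $x=\bar x$, feasibility gives $\psi\le\bar\psi$. In both cases the state is in $\Gamma$.
\end{proof}

\begin{remark}\label{rem:trivial}
If $R_x>0$ and $R(1-\bar y,\bar y)\le1$, then $\psi(\cdot,\bar y)$ decreases on all of $(0,1-\bar y]$. The proof of (ii) then shows that $u\equiv0$ is feasible from every state of $\mc D$.
\end{remark}

Given $(x_0,y_0)\in\mc D^+$, define
$$\Omega=\{(x,\eta)\in[\bar x,x_0]\times[\bar\psi,\psi_0]:0<Y(x,\eta)\le\bar y\}.$$
By \eqref{simplex}, $(x,Y(x,\eta))\in\mc D^+\cup\Gamma$ for every $(x,\eta)\in\Omega$.

\begin{lemma}\label{lem:sections}
Let Assumption~\ref{as:x} hold and $\eta\in[\bar\psi,\psi_0]$. The set $\{x:(x,\eta)\in\Omega\}$ is an interval on which $Y(\cdot,\eta)$ is strictly decreasing. Its smallest element $h(\eta)$ is the only solution of $\psi(h,\bar y)=\eta$ in $[\bar x,1-\bar y]$. In particular, $h$ is continuous and increasing, and $h(\bar\psi)=\bar x$.
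\end{lemma}
\begin{proof}
We have $Y(x_0,\eta)\le\bar y\le Y(\bar x,\eta)$, so $Y(\cdot,\eta)$ takes the value $\bar y$ on $[\bar x,x_0]$. By \eqref{simplex} it can do so only in $[\bar x,1-\bar y]$, where $\psi(\cdot,\bar y)$ is strictly increasing. It therefore does so at a single point $h(\eta)$, with $Y>\bar y$ to the left and $Y<\bar y$ to the right. To the right, Lemma~\ref{lem:regions}(i) gives $Y_x<0$ wherever $Y>0$. Hence $Y$ decreases strictly while it is positive, and it cannot become positive again after vanishing.
\end{proof}

On $\mc D^+$, define
$$\theta(x,y)=\frac{y\rho_y}{\rho}=\frac{y\beta_y}{\beta\,(R-1)} .$$
From \eqref{Yeta},
\begin{equation}\label{cx}
\partial_x\log c(x,\eta)=F(x,Y)-\rho_y(x,Y).
\end{equation}
Parametrizing an orbit in $\mc D^+$ by its height $y$, we obtain the first of the two identities
\begin{equation}\label{theta}
\frac{\de\log c}{\de y}=\frac{\theta-1}{y},\qquad \frac{\partial\log F}{\partial y}=\frac{\theta-1}{y}.
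\end{equation}
The second one, in which $x$ is held fixed, follows from $F=\rho/y$.

\section{Optimal control problem}\label{sec:opt}
For $(x_0,y_0)\in\mc D$, we study
$$V^*(x_0,y_0)=\inf\{J(u):u\text{ feasible}\}.$$
We first describe filling the box in a way that is valid for every $\beta$. For $x\le x_0$, let
\begin{equation}\label{m}
m(x)=\min\Big\{\psi_0,\ \min_{x\le s\le x_0}\psi(s,\bar y)\Big\}.
\end{equation}
The \emph{filling-the-box strategy} $u^*$ is the control given by Proposition~\ref{prop:price}(ii) that follows the graph of $Y(x,m(x))$ for as long as this function is positive. This takes infinite time, because solutions stay in $\mc S_+$. Where $y<\bar y$, the function $m$ is locally constant, so $u^*=0$. At almost every time at which $y=\bar y$ we have $\dot y=0$, so $u^*=\rho(x,\bar y)$. This is the feedback of \cite{MSW,A1,A2}. Its cost is finite by Lemma~\ref{lem:basic}.

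Under Assumption~\ref{as:x}, $u^*\equiv0$ from $\mc D^-$. From $\mc D^+$, the crossing function of $u^*$ is $h$. Substituting $\eta=\psi(x,\bar y)$ in \eqref{cost} then gives the formula of \cite[Proposition 4]{A1}:
\begin{equation}\label{Jstar}
J(u^*)=\frac1{\gamma\bar y}\int_{\bar x}^{h(\psi_0)}\rho(x,\bar y)\,\de x .
\end{equation}

\subsection{Reduction to monotone functions}
Let $I=(\bar\psi,\psi_0)$. Let $\mc X$ be the set of non-decreasing functions $X:I\to\R$ such that $(X(\eta),\eta)\in\Omega$ for all $\eta$ and $\inf_IY(X(\eta),\eta)>0$. Set
$$\mc J(X)=\int_Ic(X(\eta),\eta)\,\de\eta .$$
We will also use the compact set
$$K=\{(x,\eta)\in\Omega:Y(x,\eta)\ge y_0e^{-\gamma J(u^*)}\}.$$

\begin{theorem}\label{th:red}
Let Assumption~\ref{as:x} hold and $(x_0,y_0)\in\mc D^+$. Then an optimal control exists, and
$$V^*(x_0,y_0)=\min_{X\in\mc X}\mc J(X).$$
Some minimizer satisfies $(X(\eta),\eta)\in K$ for all $\eta\in I$.
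\end{theorem}
\begin{proof}
Let $u$ be feasible with finite cost. By Lemma~\ref{lem:regions}(iii) and \eqref{cost}, the restriction $X$ of its crossing function to $I$ is in $\mc X$, and
\begin{equation}\label{split}
J(u)=\mc J(X)+\int_\tau^\infty u\,\de t .
\end{equation}

Conversely, let $X\in\mc X$. Join $(x_0,\psi_0)$ to $(X(\psi_0^-),\psi_0)$, and fill each jump of $X$, with segments of constant $\eta$. We obtain a continuous monotone curve ending at $(X(\bar\psi^+),\bar\psi)$, which we call the \emph{completed graph} of $X$. It lies in $\Omega$, because the endpoints of the added segments do and the sections of $\Omega$ are intervals. By Proposition~\ref{prop:price}, a solution traces it at cost $\mc J(X)$. This solution ends on $\Gamma$, from which $u=0$ is feasible. Hence $V^*=\inf_{\mc X}\mc J$.

Take a minimizing sequence of controls with costs at most $J(u^*)$. By Lemma~\ref{lem:regions}(iii), their crossing functions satisfy $(X_n(\eta),\eta)\in K$ on $I$. By Helly's selection theorem, a subsequence converges pointwise to a non-decreasing $X$ with the same property. Since $c$ is continuous on $K$, dominated convergence gives $\mc J(X)=V^*$. The completed graph of $X$ yields an optimal control.
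\end{proof}

\begin{remark}\label{rem:pc}
Under Assumption~\ref{as:x}, the infimum is the same over the piecewise continuous controls of \cite{A1,A2}. To see this, split $I$ into equal cells and replace $X\in\mc X$ on each cell by its left limit at the upper endpoint. For small cells the resulting step functions are in $\mc X$, and their costs tend to $\mc J(X)$. They correspond to finitely many full lockdowns.
\end{remark}

\subsection{Optimality of filling the box}
For $(x,y)\in\mc D^+$, let $(\hat x(t),\hat y(t))$ be the uncontrolled solution starting there, and let $T$ be the first time at which $\hat y=\bar y$. Define
$$E(x,y)=\gamma\int_0^T\frac{\hat y\,\beta_y(\hat x,\hat y)}{\beta(\hat x,\hat y)}\,\de t-\log\frac{\bar y}{y}.$$

\begin{theorem}\label{th:iff}
Let Assumption~\ref{as:x} hold. Then:
\begin{enumerate}
\item[(i)] $u^*$ is optimal from every state of $\mc D$ if and only if $E\le0$ on $\mc D^+$;
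\item[(ii)] if $E<0$ on $\mc D^+\cap\{y<\bar y\}$, then from every state of $\mc D$ each optimal control equals $u^*$ almost everywhere;
\item[(iii)] if $\beta_y(\bar x,\bar y)>0$, then $u^*$ is not optimal from any state of $\mc D^+$.
\end{enumerate}
\end{theorem}
\begin{proof}
Initial states in $\mc D^-$ are trivial. Along an uncontrolled solution, \eqref{Yeta} gives $\frac{\de}{\de t}\log Y_\eta=-\rho_y\dot x=\gamma y\beta_y/\beta$. Hence, with $\eta=\psi(x,y)$,
\begin{equation}\label{E}
E(x,y)=\log\frac{c(h(\eta),\eta)}{c(x,\eta)} .
\end{equation}

(i) If $E\le0$, then \eqref{E} gives $\mc J(X)\ge\mc J(h)=J(u^*)$ for all $X\in\mc X$, and Theorem~\ref{th:red} applies. Conversely, let $E(x_0,y_0)>0$. For small $\varepsilon>0$, continuity gives $Y(x_0,\eta)\ge y_0/2$ and $c(x_0,\eta)<c(h(\eta),\eta)$ on $(\psi_0-\varepsilon,\psi_0)$. The function equal to $x_0$ on this interval and to $h$ on the rest of $I$ is in $\mc X$, and it is strictly cheaper than $h$.

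(ii) Let $u$ be optimal. By \eqref{split} and \eqref{E}, $u=0$ almost everywhere after $\tau$, and $X=h$ almost everywhere. Since $X$ is monotone and $h$ is continuous, $X=h$ on $I$. If $\psi(t)=\eta\in I$, then $h(\eta')\le x(t)\le h(\eta)$ for all $\eta'<\eta$ in $I$, so $x(t)=h(\eta)$ and $y(t)=\bar y$. Thus $u=0$ until $\psi$ starts to decrease, and from then on $y=\bar y$ until the state reaches $(\bar x,\bar y)$. This forces $u=u^*$ almost everywhere.

(iii) At $(\bar x,\bar y)$ we have $F=0$ and $\rho_y>0$. By \eqref{cx}, $c$ is strictly decreasing in $x$ on a neighborhood of $(\bar x,\bar\psi)$. For small $\varepsilon>0$, the function $\max\{h,\bar x+\varepsilon\}$ is therefore in $\mc X$ and strictly cheaper than $h$.
\end{proof}

\begin{remark}
If $\beta_y\le0$, then $E\le-\log(\bar y/y)$. So Theorem~\ref{th:iff} contains \cite[Theorem 2.3]{A2}, with $\mc C^1$ in place of $\mc C^2$ regularity and with uniqueness among measurable controls.
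\end{remark}

\subsection{The optimal box}
We now find an optimal control for a class of rates in which filling the box may fail.

\begin{assumption}\label{as:sc}
There is $y_\flat\in[0,\bar y]$ such that, on $\mc D^+$, we have $\theta\le1$ for $y<y_\flat$, and $\theta(\cdot,y)$ is non-increasing for every $y>y_\flat$.
\end{assumption}

The case $\beta_y\le0$ is included, with $y_\flat=\bar y$. Further examples are given in Corollary~\ref{cor:sep}. The assumption is used only through the following single-crossing property.

\begin{lemma}\label{lem:sc}
Let Assumptions~\ref{as:x} and \ref{as:sc} hold. Let $l<l'$, and let $\xi_-\le\xi_+$ be continuous functions on $[l,l']$ with $(\xi_\pm(s),s)\in\mc D^+$. Set
$$\Phi_\pm(y)=\int_l^y\frac{\theta(\xi_\pm(s),s)-1}{s}\,\de s .$$
If $\Phi_+>0$ on $(l,l']$, then $\Phi_-(l')>0$.
\end{lemma}
\begin{proof}
If $l<y_\flat$, then $\Phi_+\le0$ near $l$. Hence $l\ge y_\flat$, and the monotonicity of $\theta(\cdot,s)$ gives $\Phi_-\ge\Phi_+$.
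\end{proof}

Given $(x_0,y_0)\in\mc D^+$, a \emph{box} is a possibly degenerate rectangle $B=[x_q,x_p]\times[q,p]$ such that
$$x_p\le x_0,\quad p\le\bar y,\quad \psi(x_p,p)=\psi_0,\quad (x_q,q)\in\Gamma .$$
Its upper right corner is on the initial orbit and its lower left corner is on $\Gamma$. By Lemma~\ref{lem:sections}, a box is determined by the two numbers $p$ and $q$. Define
\begin{equation}\label{W}
W(B)=\frac1\gamma\Big(\log\frac pq+\int_{x_q}^{x_p}\min_{q\le y\le p}\frac{\rho(x,y)}{y}\,\de x\Big).
\end{equation}
For $x\in(x_q,x_p)$, let $\ell_B(x)$ be the largest $y$ that attains the minimum in \eqref{W}. The \emph{strategy of the box $B$} has three phases:
\begin{enumerate}
\item apply no control until the state reaches $(x_p,p)$;
\item go from $(x_p,p)$ to $(x_q,q)$ along the graph of $\ell_B$, completed by vertical segments, which are full lockdowns;
\item apply no control afterwards.
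\end{enumerate}
For $p=q=\bar y$ this is filling the box, and \eqref{W} reduces to \eqref{Jstar}.

\begin{lemma}\label{lem:box}
Let Assumptions~\ref{as:x} and \ref{as:sc} hold, and let $B$ be a box. Then $\ell_B$ is non-decreasing, and the strategy of $B$ is realized by a feasible control of cost $W(B)$. Every solution that goes from $(x_p,p)$ to $(x_q,q)$ within $B$ costs at least $W(B)$.
\end{lemma}
\begin{proof}
By \eqref{simplex}, $B\subseteq\mc D$. For $y\in[q,p]$, Lemma~\ref{lem:sections} gives a point $(x',y)\in\Gamma$ with $x'\le x_q$. Since $R(x',y)\ge1$, we have $R(\cdot,y)>1$ and $\psi_x(\cdot,y)>0$ on $(x',x_p]$. Hence $\psi_x\ge0$ on $B$, and the points of $B$ with $x>x_q$ are in $\mc D^+$.

Suppose that $x_-<x_+$ and $l=\ell_B(x_+)<l'=\ell_B(x_-)$. Since $l$ is the largest minimizer, $F(x_+,y)>F(x_+,l)$ for $y\in(l,l']$. By \eqref{theta} and Lemma~\ref{lem:sc} with $\xi_\pm\equiv x_\pm$, we get $F(x_-,l')>F(x_-,l)$, a contradiction. Thus $\ell_B$ is non-decreasing.

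In the second phase $x$ and $y$ are therefore non-increasing, and so is $\psi$. By Proposition~\ref{prop:price}(ii) and Lemma~\ref{lem:regions}(ii), the strategy is realized by a feasible control.

By \eqref{form}, a solution that joins the two corners within $B$ satisfies
$$\gamma\int u\,\de t=\log\frac pq+\int F(x,y)\,|\dot x|\,\de t\ge\gamma W(B).$$
Equality holds for the strategy of $B$, because along it $y=\ell_B(x)$ except at countably many values of $x$.
\end{proof}

\begin{theorem}\label{th:box}
Let Assumptions~\ref{as:x} and \ref{as:sc} hold and $(x_0,y_0)\in\mc D^+$. Then
$$V^*(x_0,y_0)=\min_{B\text{ box}}W(B),$$
and the strategy of every minimizing box is optimal.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:box}, $V^*\le W(B)$ for every box, so it suffices to find a box with $W(B)\le V^*$. To this end we construct an optimal trajectory that crosses successive orbits at non-increasing heights.

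\emph{Step 1: discretization.} Divide $I$ into $n$ cells of length $\delta$, with midpoints $\eta_1>\dots>\eta_n$. Let $S_n$ be the minimum of $\delta\sum_jc(x_j,\eta_j)$ subject to
\begin{equation}\label{discrete}
x_1\ge\dots\ge x_n,\qquad (x_j,\eta_j)\in K .
\end{equation}
These constraints define a compact set. It contains the values at the midpoints of the minimizer $X^\circ$ given by Theorem~\ref{th:red}. The function $c(X^\circ(\eta),\eta)$ is bounded and has at most countably many discontinuities, so it is Riemann integrable. Therefore
\begin{equation}\label{limsup}\limsup_{n\to\infty}S_n\le V^* .\end{equation}
Write $y_j=Y(x_j,\eta_j)$. Among the minimizers of the discrete problem, choose one that maximizes $\sum_jy_j$.

\emph{Step 2: the heights satisfy $y_1\ge\dots\ge y_n$.} Suppose that $y_j<y_{j+1}$. Since $Y$ increases with $\eta$,
\begin{gather*}
Y(x_j,\eta_{j+1})<Y(x_j,\eta_j)=y_j,\\
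y_{j+1}=Y(x_{j+1},\eta_{j+1})<Y(x_{j+1},\eta_j).
\end{gather*}
So the orbits $\eta_j$ and $\eta_{j+1}$ attain every height $s\in[y_j,y_{j+1}]$ at abscissas $\xi_+(s)$ and $\xi_-(s)$, respectively, which lie in $[x_{j+1},x_j]$. The pairs $(\xi_+(s),\eta_j)$ and $(\xi_-(s),\eta_{j+1})$ belong to $K$, and the corresponding states belong to $\mc D^+$. By Lemma~\ref{lem:sections}, the functions $\xi_\pm$ are uniquely defined and continuous. Moreover $\xi_-<\xi_+$, because $\psi(\cdot,s)$ is increasing between any two points of $\mc S$ at which $R(\cdot,s)>1$.

For $s\in(y_j,y_{j+1}]$, replacing $x_j$ by $\xi_+(s)$ preserves \eqref{discrete} and increases the sum of the heights. By our choice of minimizer, it must strictly increase the cost:
$$c(\xi_+(s),\eta_j)>c(\xi_+(y_j),\eta_j).$$
By \eqref{theta}, this is the hypothesis of Lemma~\ref{lem:sc} with $l=y_j$ and $l'=y_{j+1}$. Since $\xi_-(y_{j+1})=x_{j+1}$, the conclusion of that lemma reads
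$$c(x_{j+1},\eta_{j+1})>c(\xi_-(y_j),\eta_{j+1}).$$
Replacing $x_{j+1}$ by $\xi_-(y_j)$ thus preserves \eqref{discrete} and strictly decreases the cost. This is a contradiction.

\emph{Step 3: passage to the limit.} Let $X_n$ and $L_n$ be equal to $x_j$ and $y_j$ on the $j$-th cell. Both are non-decreasing on $I$. By Helly's theorem, along a subsequence they converge pointwise to non-decreasing functions $X$ and $L$. The midpoint of the cell containing $\eta$ tends to $\eta$, so $(X(\eta),\eta)\in K$ and $L(\eta)=Y(X(\eta),\eta)$. Hence $X\in\mc X$, and dominated convergence together with \eqref{limsup} gives $\mc J(X)\le V^*$.

Let $(x_p,p)$ and $(x_q,q)$ be the limits of $(X,L)$ at $\psi_0$ and at $\bar\psi$. Since $X$ and $L$ are non-decreasing, these points are the corners of a box $B$ that contains every point $(X(\eta),L(\eta))$. On an arc that fills a jump of $X$, the height is monotone by Lemma~\ref{lem:sections}, so the arc lies in $B$ as well. The solution that traces the completed graph of $X$ therefore goes from $(x_p,p)$ to $(x_q,q)$ within $B$. Lemma~\ref{lem:box} gives $W(B)\le\mc J(X)\le V^*$.
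\end{proof}

\begin{remark}
In the second phase $\dot y\le0$, so $u\ge\rho>0$ almost everywhere. This optimal control is thus active during a single time interval. If $q<\bar y$, it is lifted while $R>1$, and the infection curve then climbs along $\Gamma$ to exactly $\bar y$. The control need not be piecewise continuous when $\ell_B$ is irregular.
\end{remark}

\subsection{Separable transmission rates}
The previous results take a simple form when the factor $1+ay$ of \cite{A1} is replaced by a general function.

\begin{corollary}\label{cor:sep}
Let $\beta=b(x)/k(y)$, with $b$ and $k$ positive and $\mc C^1$ on $[0,1]$. Let Assumption~\ref{as:x} hold and $(x_0,y_0)\in\mc D^+$.
\begin{enumerate}
\item[(i)] If $k\le k(\bar y)$ on $[0,\bar y]$, then $u^*$ is the unique optimal control, whether or not $k$ is monotone.
\item[(ii)] If $k$ is non-decreasing on $[0,y_\flat]$ and non-increasing on $[y_\flat,\bar y]$ for some $y_\flat\in[0,\bar y]$, then Theorem~\ref{th:box} applies. This covers every monotone $k$.
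\item[(iii)] If $k$ is convex and $k'<0$ on $[0,\bar y]$, then some optimal control follows $u^*$ up to a certain time, imposes a full lockdown of positive length until the state reaches $\Gamma$, and vanishes afterwards.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $f(x)=xb(x)/\gamma$, so that $f'>0$ and $\rho=1-k/f$.

(i) Fix $(x,y)\in\mc D^+$, and write $\eta=\psi(x,y)$ and $h=h(\eta)$. Along the orbit $\eta$, between the abscissas $h$ and $x$, \eqref{Yeta} gives
$$\frac{\de}{\de x}\log\frac{\rho}{Y_\eta}=\frac{\rho_x}{\rho}=\frac{f'k}{f\,(f-k)} .$$
The last expression increases with $k$, and $k\le k(\bar y)<f$ on this arc. It is therefore at most $(\log\bar\rho)'$, where $\bar\rho=1-k(\bar y)/f$. Integrating from $h$ to $x$,
$$\frac{Y_\eta(h,\eta)}{Y_\eta(x,\eta)}\le\frac{\bar\rho(x)}{\rho(x,y)}\le1 .$$
By \eqref{E}, $E\le-\log(\bar y/y)$, and Theorem~\ref{th:iff} applies.

(ii) On $\mc D^+$ we have $\theta=-yk'/(f-k)$. This is non-positive where $k'\ge0$, and non-increasing in $x$ where $k'\le0$.

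(iii) Let $B$ be a minimizing box, which exists by (ii). We have
$$F_y=\frac{k(y)-yk'(y)-f(x)}{f(x)\,y^2},$$
and $k-yk'$ is non-increasing by convexity. If $\ell_B(x)<p$, then $F_y(x,\cdot)$ is positive somewhere above $\ell_B(x)$, hence on $[q,\ell_B(x)]$, and so $\ell_B(x)=q$. Thus $\ell_B$ takes only the values $p$ and $q$. The second phase consists of a horizontal segment at height $p$, a vertical segment, and a horizontal segment at height $q$, any of which may be trivial.

Suppose that it contains a non-trivial horizontal segment at a height $l<\bar y$. Replace $l$ by $l+\varepsilon\varphi(x)$, where $\varphi$ is $\mc C^1$ with compact support in the interior of the segment. For small $|\varepsilon|$ we have $\rho+\varepsilon\varphi'>0$ on the support, so $\psi$ still decreases along the path. The new path is feasible by Proposition~\ref{prop:price}(ii). By \eqref{form}, optimality requires $\int F_y(x,l)\varphi(x)\,\de x=0$ for all such $\varphi$. Then $F_y(\cdot,l)$ vanishes on an interval, which is impossible because $f'>0$.

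Non-trivial horizontal segments can therefore occur only at height $\bar y$. If the vertical segment were trivial, the strategy would be $u^*$, contrary to Theorem~\ref{th:iff}(iii).
\end{proof}

\begin{remark}\label{rem:gap}
Item (iii) applies to $\beta=b(x)(1+ay)$ and to $\beta=b(x)e^{ay}$, with $a>0$. The gain over filling the box can be arbitrarily large. Take $\beta=\frac{2\gamma}{3}(1+y/\bar y)$ with $\bar y<1/4$, and $(x_0,y_0)=(1-\bar y,\bar y)$. A full lockdown of length $(\log2)/\gamma$ leads to a state with $R=x_0<1$, which lies in $\mc D^-$. Hence $V^*\le(\log2)/\gamma$. On the other hand, by \eqref{Jstar},
$$J(u^*)=\frac1{\gamma\bar y}\int_{3/4}^{1-\bar y}\Big(1-\frac3{4x}\Big)\de x ,$$
which tends to $+\infty$ as $\bar y\to0$.
\end{remark}

\section{Non-monotone dependence on the susceptibles}\label{sec:waves}
We now drop Assumption~\ref{as:x}, so that the uncontrolled epidemic may have any number of waves. Fix $(x_0,y_0)\in\mc D$. Let $h$ be the crossing function of $u^*$, and let $x^*_\infty$ be its final susceptible fraction. For $\zeta\in[x^*_\infty,x_0]$, the cost paid by $u^*$ while $x>\zeta$ is
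$$A(\zeta)=\int_{m(\zeta)}^{\psi_0}c(h(\eta),\eta)\,\de\eta .$$
The function $A$ is continuous, and $A(x^*_\infty)=J(u^*)$.

\begin{lemma}\label{lem:compare}
Let $u$ be feasible, with crossing function $X$ and final susceptible fraction $\zeta$. Then $\zeta\ge x^*_\infty$ and $\psi(\zeta,0)\le m(\zeta)$. For all but countably many $\eta\in(m(\zeta),\psi_0)$, we have $X(\eta)\ge h(\eta)$. If, for such an $\eta$, $\rho_y\le0$ on the orbit $\eta$ between these two abscissas, then $c(X(\eta),\eta)\ge c(h(\eta),\eta)$.
\end{lemma}
\begin{proof}
Since $u$ is feasible and $\psi(t)$ is non-increasing, \eqref{m} gives $\psi(t)\le m(x(t))$ for all $t$. In the limit, $\psi(\zeta,0)\le m(\zeta)$. Since $Y(x,m(x))$ vanishes at $x^*_\infty$ and $y(t)>0$, the solution never reaches this abscissa.

The point $h(\eta)$ is the largest solution of $m(x)=\eta$, so \eqref{m} gives $Y(h(\eta),\eta)=\bar y$. As $m$ is non-decreasing, this solution is unique for all but countably many $\eta$. For those $\eta$, the inequality $m(X(\eta))\ge\eta$ implies $X(\eta)\ge h(\eta)$. The last claim follows from \eqref{Yeta} and $Y(X(\eta),\eta)\le\bar y$.
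\end{proof}

For $\beta=b(x)/(1+ay)$ with $a\ge0$, we extend $1/\beta$ by $(1+ay)/b(x)$, so that $\rho_y\le0$ everywhere. As in \cite{A1}, the orbits are explicit. With
\begin{align*}
g(x)&=-\int_x^1\frac{\gamma a}{sb(s)}\,\de s,\\
G(x)&=\int_x^1e^{-g(s)}\Big(1-\frac{\gamma}{sb(s)}\Big)\de s,
\end{align*}
we have $Y=e^{g(x)}(\eta+G(x))$, and hence
\begin{equation}\label{explicit}
\psi=ye^{-g(x)}-G(x),\qquad c=\frac1{\gamma\,(\eta+G(x))} .
\end{equation}
For $\zeta\in[x^*_\infty,x_0]$, let $M(\zeta)=\max_{[\zeta,x_0]}G$ and
$$U(\zeta)=A(\zeta)+\frac1\gamma\int_{-G(\zeta)}^{m(\zeta)}\frac{\de\eta}{\eta+M(\zeta)}\in[0,+\infty].$$
Here $-G(\zeta)\le m(\zeta)$, with equality exactly at $\zeta=x^*_\infty$. In particular, $U(x^*_\infty)=J(u^*)$.

\begin{theorem}\label{th:waves}
Let $(x_0,y_0)\in\mc D$.
\begin{enumerate}
\item[(i)] Suppose that $\beta_y\le0$ on $\mc S$, and that
$$\{x\in(0,x_0]:R(x,0)>1\}=(\tilde x,x_0]$$
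for some $\tilde x\le x_0$. Then $u^*$ is optimal.
\item[(ii)] Let $\beta=b(x)/(1+ay)$, where $a\ge0$ and $b$ is any positive $\mc C^1$ function on $[0,1]$. Then
$$V^*(x_0,y_0)=\min_{x^*_\infty\le\zeta\le x_0}U(\zeta).$$
Moreover, there are times $0\le t_1\le t_2<\infty$ such that the control equal to $u^*$ on $[0,t_1)$, to $1$ on $[t_1,t_2)$, and to $0$ afterwards is optimal.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $u$ be a feasible control of finite cost, with $X$ and $\zeta$ as in Lemma~\ref{lem:compare}.

(i) If $\zeta>\tilde x$, then $\rho>0$ along the solution for all large $t$. Then \eqref{form} gives $\frac{\de}{\de t}\log y\ge-\gamma u$, which contradicts $y\to0$. Thus $x^*_\infty\le\zeta\le\tilde x$.

For $x\le\tilde x$ we have $R(x,y)\le R(x,0)\le1$, so $u^*$ vanishes there and $m$ is constant on $[x^*_\infty,\tilde x]$. Hence $A(\zeta)=J(u^*)$, and $h(\eta)>\tilde x$ for $\eta>m(\zeta)$. Follow the orbit $\eta$ as $x$ decreases from $X(\eta)$ to $h(\eta)$. Its height is initially positive, and it cannot reach $0$ because $\rho(x,0)>0$. By \eqref{simplex}, this arc lies in $\mc S$, where $\rho_y\le0$. Lemma~\ref{lem:compare} and \eqref{cost} give $J(u)\ge A(\zeta)=J(u^*)$.

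(ii) The control $u$ crosses all the orbits between $\psi(\zeta,0)=-G(\zeta)$ and $\psi_0$. By Lemma~\ref{lem:compare}, those above $m(\zeta)$ contribute at least $A(\zeta)$ to \eqref{cost}. For the others, we use \eqref{explicit} and $G(X(\eta))\le M(\zeta)$. This gives $J(u)\ge U(\zeta)$.

By Fatou's lemma $U$ is lower semicontinuous, so it attains its minimum, which is finite. From now on, let $\zeta$ be a minimizer. It remains to construct a feasible control of the stated form with cost $U(\zeta)$. If $\zeta=x^*_\infty$, take $u^*$. It vanishes for large $t$, so we may choose $t_1=t_2$ large.

Otherwise $m(\zeta)>-G(\zeta)$, and the finiteness of $U(\zeta)$ implies $M(\zeta)>G(\zeta)$. Let $x_*\in(\zeta,x_0]$ satisfy $G(x_*)=M(\zeta)$. Since $g$ is non-decreasing, \eqref{explicit} gives $\psi(s,\bar y)\ge\psi(x_*,\bar y)$ for $s\in[\zeta,x_*]$. Therefore $m(x_*)=m(\zeta)$.

Apply $u^*$ until $x=x_*$, at cost $A(\zeta)$. Then impose a full lockdown until $\psi=-G(\zeta)$. This takes finite time because $G(x_*)>G(\zeta)$, and by \eqref{udpsi} and \eqref{explicit} it costs $U(\zeta)-A(\zeta)$. Afterwards apply no control. The orbit $-G(\zeta)$ stays below $\bar y$ on $[\zeta,x_*]$, because $-G(\zeta)<m(\zeta)$. Its height at $\zeta$ is $0$, so the solution never passes this abscissa. The control is thus feasible.
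\end{proof}

\begin{remark}
The lockdown in (ii) cannot be omitted, and neither can the sign condition in (i). Let $a=0$, so that $\rho$ depends only on $x$ and $Y_\eta=1$. Choose $b$ and $0<x_2<x_1<1$ with $R>1$ on $(x_2,x_1)$ and $R<1$ on $(x_1,1]$. Let $\bar y<P=\int_{x_2}^{x_1}\rho\,\de x$. Take $x_0>x_1$ so close to $x_1$ that $y_c=-\int_{x_1}^{x_0}\rho\,\de x$ is smaller than both $\bar y$ and $1-x_0$. For $y_0$ slightly above $y_c$, the epidemic survives past $x_1$ under $u^*$, and \eqref{cost} gives $J(u^*)\ge(P-\bar y)/(\gamma\bar y)$. An initial full lockdown of length $\gamma^{-1}\log(y_0/y_c)$ instead makes it die out at $x_1$. This length tends to $0$ as $y_0\downarrow y_c$.
\end{remark}

\section{Conclusion}\label{sec:concl}
An invariant of motion turns the capacity-constrained control problem into the choice of where to cross each uncontrolled orbit. When the reproduction number increases with the susceptible fraction, this gives an exact criterion for filling the box to be optimal from all initial states. Under Assumption~\ref{as:sc}, it also gives an optimal strategy when the criterion fails. For the rates $b(x)/(1+ay)$ with $a\ge0$, it solves the problem without any monotonicity of $b$.

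We have not obtained an explicit optimal control for every transmission rate. Under Assumption~\ref{as:x} alone, Theorem~\ref{th:red} gives only existence and a variational description, and the case in which both conditions in \eqref{known} fail is not covered. Uniqueness of the optimal box, and the effect of an upper bound on $u$ smaller than one, also remain to be studied.

\end{document}
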